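\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\newcommand{\lm}{\underline{\lambda}}
\newcommand{\lp}{\bar{\lambda}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\stat}[1]{\par\vspace{2mm}\noindent\textbf{#1}}
\newcommand{\prf}[1]{\par\vspace{2mm}\noindent\underline{#1}}
\newcommand{\eop}{\hfill$\square$\par\vspace{2mm}}

\begin{document}

\title{Nearly logarithmic memory optimally accelerates\\ unreliable symmetric linear maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a fixed network of condition number $\kappa$, one memory slot per agent reduces the convergence time of consensus from $\kappa$ to $\sqrt\kappa$, and further slots are useless. We determine what memory achieves when the Laplacian changes arbitrarily at every step between $\sigma L$ and $L$, for a nominal $L$ and $0<\sigma<1$. We find the optimal convergence time of linear schemes for every number of slots, up to a factor that depends only on $\sigma$. As $\kappa\to\infty$, each slot divides this time by exactly $(1+\sqrt\sigma)^2/(1-\sqrt\sigma)^2$. With $\Theta(\log\kappa\log\log\kappa)$ slots, and no fewer, it falls to order $\kappa^p$, where $1/p=2-\frac2\pi\arcsin\frac{1-\sigma}{1+\sigma}$. No distributed protocol, linear or not, has a smaller exponent.
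\end{abstract}

\section{Main result \& related work}

\subsection{Motivating question: consensus over unreliable links}

In average consensus, $N$ agents iterate $x(t+1)=x(t)-\alpha Lx(t)$, where $L$ is the Laplacian of an undirected weighted graph. If the nonzero eigenvalues of $L$ lie in $[\lm,\lp]$, the time scale of convergence is $\kappa=\lp/\lm$. A single memory slot per agent lowers it to $\sqrt\kappa$ \cite{MGS}, and Sarlette \cite{Sar} proved that more slots bring no improvement.

The plain iteration tolerates changes of the network, whereas packet drops can destabilize the accelerated one. The paper \cite{Sar} closes on this point, and suggests that additional slots may be of use for robustness. Simple stationary filters are not the only methods in difficulty here: if the graph can change freely, subject only to bounds on its eigenvalues, no acceleration is possible \cite{KGGR}.

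An unreliable network, however, usually stays comparable to a nominal one. Weights fluctuate within bounds, or links fail while detours remain available. We therefore ask:
\begin{center}
\textbf{\emph{How fast is consensus on an unreliable network, and how much memory does it take?}}
\end{center}
The answer is a power of $\kappa$ strictly between $1/2$ and $1$, which no bounded number of linear memory slots can reach. As in \cite{Sar}, we work with general symmetric maps.

\subsection{Formal result}

Fix $0<\lm\le\lp$ and $\sigma\in(0,1)$.

\stat{Assumption 1:} \emph{The matrices $L(0),L(1),\dots$ are real and symmetric. There is a positive semidefinite $L$, with nonzero eigenvalues in $[\lm,\lp]$, such that
$$\sigma L\preceq L(t)\preceq L\qquad\text{for all }t .$$
Only $\lm,\lp,\sigma$ are known. We call such a sequence admissible.}\vspace{2mm}

No randomness or slow variation is assumed. Agent $k$ receives component $k$ of $u(t)=-L(t)x(t)$. Besides $x_k$ it has $d$ memory slots $m_k\in\mathbb R^d$, with $m_k(0)=0$, and runs
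\begin{equation}\label{eq:scheme}
x_k(t+1)=x_k(t)+\alpha u_k(t)+\mathsf C m_k(t),\qquad m_k(t+1)=\mathsf A m_k(t)+\mathsf B u_k(t).
\end{equation}
The real constants $\alpha,\mathsf A,\mathsf B,\mathsf C$ are freely chosen. This includes the scheme of \cite{Sar}, where $d=M-1$, and the extension proposed in its conclusion. The target $x_*$ is the orthogonal projection of $x(0)$ on $\ker L$. For consensus it is the average.

\stat{Definition 2:} \emph{The \emph{robust rate} $\nu$ of \eqref{eq:scheme} is the infimum of those $\rho>0$ for which there is a constant $C$ with $\|x(t)-x_*\|\le C\rho^t\|x(0)-x_*\|$ for all $t$, $N$, $x(0)$ and all admissible sequences. If $\nu<1$, the \emph{convergence time} is $\tau=(1+\nu)/(1-\nu)$. We write $\tau_d$ for its infimum over the schemes with $d$ slots, and $\tau_\infty=\inf_d\tau_d$.}\vspace{2mm}

We use the following constants throughout:
$$a=\sigma\lm,\qquad b=\lp,\qquad \chi=\frac ba=\frac\kappa\sigma,\qquad \delta=\frac{1-\sigma}{1+\sigma},\qquad\theta=\arcsin\delta,$$
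$$g=\cot^2\frac\theta2=\left(\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\right)^2,\qquad p=\frac{\pi}{2(\pi-\theta)}\in\Big(\frac12,1\Big).$$
The nonzero eigenvalues of $L(t)$ range over $[a,b]$, so $\tau_0=\chi$. For $d\ge1$, $U>0$ and $0\le G\le U$, let
\begin{equation}\label{eq:Lambda}
\Lambda_d(U,G)=\sum_{k\in\mathbb Z}\int_{(kU-G/2)/d}^{(kU+G/2)/d}\frac{dv}{2\cosh v}.
\end{equation}
This function increases with $G$ from $0$ to $\pi/2$, and it decreases with $U$. Hence $\Lambda_d(U,G)=\pi/2-\theta$ has a unique solution $G=G_d(U)\in(0,U)$, which is continuous and increasing in $U$.

\stat{Theorem 3:} \emph{For $d\ge1$, let $\tau_d^*>1$ solve $\ln\tau_d^*+G_d(\ln\tau_d^*)=\ln\chi$. Then
$$\tau_d^*\;\le\;\tau_d\;\le\;1500\,\sigma^{-2}\,\tau_d^* .$$}

The upper bound comes from an explicit scheme. The constant is independent of $d$ and $\kappa$, and we have not tried to optimize it. As $\sigma\to1$ we have $\tau_d^*\to\sqrt\kappa$ for every $d\ge1$, which is the bound of \cite{Sar}. For $\sigma<1$ the formula behaves as follows.

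\stat{Corollary 4:} \emph{We always have $\tau_d\ge\max(\chi/g^d,\chi^p)$, and $\tau_\infty\le1500\,\sigma^{-2}\chi^p$. For fixed $\sigma$ and $\kappa\to\infty$:}
\newline\textbf{(a)} \emph{For each fixed $d$, $\;\tau_d=(1+o(1))\,\chi/g^d$.}
\newline\textbf{(b)} \emph{To obtain $\tau_d=O(\kappa^p)$, a number of slots of order $\ln\kappa\,\ln\ln\kappa$ is necessary and sufficient.}\vspace{2mm}

The exponent $p$ is also optimal far outside the class \eqref{eq:scheme}. Let $\cD\subset\mathbb C$ be the closed disc with diameter $[\sigma,1]$, and define the convex set
$$\cK=\bigcup_{\lambda\in[\lm,\lp]}\lambda\cD .$$
Let $\psi$ map $\{|w|>1\}$ conformally onto the exterior of $\cK$, normalized by $\psi(\infty)=\infty$ and $w_0:=\psi^{-1}(0)>1$.

\stat{Theorem 5:} \newline\textbf{(a)} \emph{The infimum of the robust rate over all schemes \eqref{eq:scheme} is exactly $\nu_\infty=1/w_0$.}
\newline\textbf{(b)} \emph{Consider methods which at step $t$ multiply $L(t)$ with any number of vectors in the span of $x(0)$ and of the products from earlier steps, and which return $x(0)$ plus a linear combination of the products. For every $T$ there are an admissible sequence and an $x(0)\ne x_*$ on which every such method has error at least $\nu_\infty^T\|x(0)-x_*\|$ after $T$ steps.}
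\newline\textbf{(c)} \emph{Consider protocols in which agents compute arbitrarily and exchange, once per step, messages of any size with their current neighbors. There is $c_\sigma>0$ such that, for all large $\kappa$, some admissible sequence of graph Laplacians forces every protocol to take at least $c_\sigma\kappa^p$ steps to guarantee $\|x(t)-x_*\|\le\frac13\|x(0)-x_*\|$.}

\stat{Remark 6:} \emph{Transients cost only a logarithm. We show in Proposition 7 that any scheme with convergence time $\tau$ satisfies
\begin{equation}\label{eq:transient}
\|x(t)-x_*\|\le 2\delta^{-1}\sqrt\kappa\,(\tau+1)^2\,e^{-t/(\tau+1)}\,\|x(0)-x_*\| .
\end{equation}
For fixed $\sigma$, accuracy $\varepsilon$ is thus reached in $O(\kappa^p\ln(\kappa/\varepsilon))$ steps, with one number sent per link and step. The agents never need to know which links have failed.}

\subsection{Related acceleration approaches}

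\paragraph{Accelerated consensus} Memory schemes on a fixed graph are optimized in \cite{MGS,Sar,YCZ}. Apers and Sarlette \cite{AS} examine when link failures destabilize a quadratic polynomial filter. For freely varying graphs, Kovalev et al.~\cite{KGGR} rule out acceleration by moving the center of a star. Metelev et al.~\cite{MRKG} give lower bounds when only few links change per step. Theorem 5(c) borrows the moving bottleneck, and places it in graphs that all stay comparable to one $L$. We know of no earlier determination of the complexity of consensus under Assumption 1.

\paragraph{Optimization techniques} Relative errors in accelerated iterations have been studied by Golub and Overton \cite{GO} and, through semidefinite programs, by Lessard, Recht and Packard \cite{LRP}. These works treat methods with short recurrences. Knyazev and Lashuk \cite{KL} show that a freely varying preconditioner can reduce conjugate gradients to the speed of steepest descent. Their observation that a symmetric matrix can turn one given vector is also behind our Proposition 7. Optimal rates for a \emph{constant} matrix with complex spectrum are classically given by conformal maps \cite{ENV}; see also \cite{ASMLG}. Theorem 5(a) follows that route once the reduction to complex gains is made.

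\paragraph{Robust control} The sufficiency half of Proposition 7 is the circle criterion \cite{Zam}. Trading gain for phase margin with a fractional integrator goes back to Bode \cite{Bod}. Approximating such an integrator by geometrically spaced poles and zeros is standard \cite{OLMN}. Our main tool, which appears to be new, is a version of Bode's gain--phase inequality for rational functions of \emph{given degree} (Claim 8).\\

Sections \ref{sec:one} and \ref{sec:two} prove the lower bound of Theorem 3. Section \ref{sec:three} proves the upper bound and Corollary 4, and Section \ref{sec:four} proves Theorem 5. Section \ref{sec:ex} discusses links that fail completely.

\section{Proof, first part: reformulation}\label{sec:one}

In terms of $z$-transforms, \eqref{eq:scheme} reads
$$\hat x=\frac z{z-1}\,x(0)+H(z)\hat u,\qquad H(z)=\frac{\alpha+\mathsf C(zI-\mathsf A)^{-1}\mathsf B}{z-1}.$$
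The function $H$ is real rational, has degree at most $d+1$, and vanishes at infinity. Conversely, every such function with a pole at $z=1$ is realized with $d$ slots.

\subsection{From varying symmetric maps to constant complex gains}

Put $c=(1+\sigma)/2$, so that $\cD=\{c(1+\delta w):|w|\le1\}$.

\stat{Proposition 7:} \emph{Let $\nu_0=\sup\{|z|:\ 1+\zeta H(z)=0\text{ for some }\zeta\in\cK\}$. Then $\nu<1$ if and only if $H$ has a pole at $1$ and $\nu_0<1$. In that case $\nu=\nu_0$ and \eqref{eq:transient} holds.}

\prf{Proof:} Take $\zeta=\lambda c(1+\delta w)\in\cK$. Identify $\mathbb R^2$ with $\mathbb C$, let $L=\lambda I$, and define
\begin{equation}\label{eq:rot}
L(t)y=\lambda c\,(y+\delta\beta_t\bar y),\qquad\beta_t=w\,x(t)/\overline{x(t)},
\end{equation}
with $\beta_t=0$ if $x(t)=0$. The map $y\mapsto\beta\bar y$ is symmetric with eigenvalues $\pm|\beta|$, so this sequence is admissible. It gives $L(t)x(t)=\zeta x(t)$, hence
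$$\hat x=\frac z{z-1}\,\frac{x(0)}{1+\zeta H(z)}.$$
Each nonzero root of $1+\zeta H$ is a pole of $\hat x$. So is $z=1$, unless $H$ has a pole there. This proves necessity and $\nu\ge\nu_0$.

Conversely, write $L(t)=cL^{1/2}(I+\delta S(t))L^{1/2}$ with $\|S(t)\|\le1$. Put $y=L^{1/2}x$ and $v(t)=S(t)y(t)$. Along an eigenvector of $L$ with eigenvalue $\lambda>0$ we get
$$\hat y=E_\lambda\,y(0)-F_\lambda\hat v,\qquad F_\lambda=\frac{c\delta\lambda}{c\lambda+1/H},\qquad E_\lambda=\frac z{z-1}\Big(1-\frac{F_\lambda}\delta\Big).$$
For $|z|>\nu_0$ we have $-1/H(z)\notin\lambda\cD$, that is $|F_\lambda(z)|<1$. Since $F_\lambda(\infty)=0$, the Schwarz lemma gives $|F_\lambda(z)|\le\nu_0/|z|$. Since $F_\lambda(1)=\delta$, the function $E_\lambda$ is holomorphic for $|z|>\nu_0$.

Let $\nu_0<\rho<1$ and $Y^2=\sum_{t\le T}\rho^{-2t}\|y(t)\|^2$. On $|z|=\rho$ we have $|E_\lambda|\le2/(\delta(1-\rho))$. Parseval's identity, causality and $\|v(t)\|\le\|y(t)\|$ give
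$$Y\le\frac{2\|y(0)\|}{\delta(1-\rho)}+\frac{\nu_0}\rho\,Y .$$
The vector $x(t)-x_*$ stays in the range of $L$. Therefore
$$\|x(t)-x_*\|\le\frac{2\sqrt\kappa\;\rho^t}{\delta(1-\rho)(1-\nu_0/\rho)}\,\|x(0)-x_*\|,$$
and $\nu\le\nu_0$. For \eqref{eq:transient}, take $\rho=\sqrt\nu$ and use $1-\sqrt\nu\ge1/(\tau+1)$.\eop

For $\sigma\ge1/3$, the maps \eqref{eq:rot} are Laplacians of three agents. Indeed, in the coordinates $x_j=\Re(xe^{-2\pi ij/3})$, link $\{j,k\}$ has weight $\frac{\lambda c}3\big(1-2\delta\Re(\beta_te^{-2\pi i(j+k)/3})\big)\ge0$. In this range, Theorem 3 thus also holds if Definition 2 is restricted to consensus networks.

\subsection{General property of rational functions}

Below, the closed right half-plane includes the point $\infty$.

\stat{Claim 8} [to be proved]: \emph{Let $d\ge1$ and let $T(s)$ be a real rational function of degree at most $d+1$. Assume that on the closed right half-plane $T$ is finite and nonzero, with $|\arg T|<\pi-\theta$. Then for all $U>0$,
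$$\ln\frac{T(e^{-U})}{T(1)}\le U+G_d(U).$$}

\stat{Proposition 9:} \emph{Claim 8 implies $\tau_d\ge\tau_d^*$.}

\prf{Proof:} Let $\Sigma=\bigcup_{\lambda\ge0}\lambda\cD$ be the closed sector $|\arg\zeta|\le\theta$. We first show that $\zeta=(aY+b)/(Y+1)$ belongs to $\cK$ for each $Y\in\Sigma\cup\{\infty\}$. We have
$$\zeta=a+\frac{b-a}{Y+1}\in a+\Sigma,\qquad\frac1\zeta=\frac1b+\frac{b-a}{b(a+b/Y)}\in\frac1b+\Sigma .$$
Convexity gives $\lambda\cD+\lambda'\cD=(\lambda+\lambda')\cD$. As $a\in\lm\cD$, the first inclusion shows that $\zeta\in\lambda_1\cD$ for some $\lambda_1\ge\lm$. The inverse of $\cD$ is the disc $\cD/\sigma$, so the second inclusion likewise gives $\zeta\in\lambda_2\cD$ for some $\lambda_2\le\lp$. The set $\{\lambda>0:\zeta/\lambda\in\cD\}$ is an interval, hence it meets $[\lm,\lp]$.

Now take a scheme with $\nu<\rho<1$. The variable $s=(z-\rho)/(z+\rho)$ maps $|z|\ge\rho$ onto the closed right half-plane. There $\zeta=-1/H$ avoids $\cK$, by Proposition 7. Hence
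$$T=\frac{1+bH}{1+aH}=\frac{\zeta-b}{\zeta-a}$$
avoids $-\Sigma\cup\{\infty\}$, and satisfies the hypotheses of Claim 8. At $z=\infty$ we have $s=1$ and $T=1$. At $z=1$ we have $s=e^{-U}$ with $U=\ln\frac{1+\rho}{1-\rho}$, and $T=\chi$. Thus $\ln\chi\le U+G_d(U)$. Letting $\rho\downarrow\nu$ concludes.\eop

\section{Proof, second part: gain and phase at given degree}\label{sec:two}

We embed $T$ in a family with a complex parameter. The logarithmic gain then becomes a holomorphic function of that parameter. The phase constraint bounds its real part, and the degree bounds its imaginary part. This allows a comparison with a conformal map onto a rectangle.

\subsection{The function $\Lambda_d$ and a rectangle}

Let $\mathcal R=\{w:0<\Re w<U,\ |\Im w|<d\pi\}$.

\stat{Property 10:} \emph{For $0<G<U$, the harmonic measure of the left side of $\mathcal R$ at the point $G$ is $1-\frac2\pi\Lambda_d(U,G)$. Moreover
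\begin{equation}\label{eq:fourier}
\Lambda_d(U,G)=\frac{\pi G}{2U}+e_d(U,G),\qquad e_d(U,G)=\sum_{n\ge1}\frac{\sin(n\pi G/U)}{n\cosh(n\pi^2d/U)} .
\end{equation}
The term $e_d$ is positive, and for fixed $G/U$ it decreases with $d/U$.}

\prf{Proof:} Integrating \eqref{eq:Lambda} gives
$$\Lambda_d(U,w)=\sum_{k\in\mathbb Z}\big[\arctan e^{(kU+w/2)/d}-\arctan e^{(kU-w/2)/d}\big].$$
For $w\in\mathcal R$ the exponentials lie in the right half-plane. There $\Re\arctan y$ is harmonic with values in $(0,\pi/2)$. On the imaginary axis it equals $0$ for $|y|<1$ and $\pi/2$ for $|y|>1$. The terms of the series decay geometrically, so $\Re\Lambda_d$ is bounded and harmonic on $\mathcal R$.

On the left side, every term has real part $0$. On the right side, the real parts telescope to $\pi/2$. On the horizontal sides only $k=0$ contributes, with $\pi/2$. This proves the first statement.

The function $\Re\Lambda_d-\pi\Re w/(2U)$ vanishes on the vertical sides. On the horizontal sides it equals $\frac\pi2(1-\Re w/U)=\sum_n\sin(n\pi\Re w/U)/n$. Separation of variables gives \eqref{eq:fourier}. The maximum principle gives positivity. It also shows that the harmonic measure of the left side grows with the height of the rectangle.\eop

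\subsection{Proving Claim 8}

Write $s_0=e^{-U}$ and $T=Q_1/Q_2$. Here $Q_1,Q_2$ are real polynomials of the same degree $m\le d+1$, with all roots in the open left half-plane. The phase lag $\phi(\omega)=-\arg T(i\omega)$ is continuous and odd. It vanishes at $0$ and $\pm\infty$, and $|\phi|<\pi-\theta$.

\paragraph{The deformation.} Split $P(s)=Q_2(s)Q_1(-s)$ into its even and odd parts, and set $P_\xi=\xi P_{\rm even}+P_{\rm odd}$. Since $P(i\omega)$ has argument $\phi(\omega)$,
\begin{equation}\label{eq:Pxi}
P_\xi(i\omega)=|P(i\omega)|\,\big(\xi\cos\phi(\omega)+i\sin\phi(\omega)\big).
\end{equation}
For $\Re\xi>0$, the polynomial $P_\xi$ thus has degree $2m$ and no root on the imaginary axis. By continuity from $\xi=1$, it has $m$ roots in each open half-plane. Summing over its roots $r$, with principal logarithms, define
$$f_\xi(s)=\sum_{\Re r<0}\log(s-r)-\sum_{\Re r>0}\log(s+r),\qquad W(\xi)=f_\xi(1)-f_\xi(s_0)-U .$$
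The two groups of roots never meet, so $W$ is holomorphic for $\Re\xi>0$. It is real for real $\xi$, and
$$W(1)=\ln\big(T(s_0)/T(1)\big)-U .$$
We must show that $W(1)\le G_d(U)$.

A root $r$ contributes to $W$ either $\log\frac{1-r}{s_0-r}$ or $-\log\frac{1+r}{s_0+r}$. The real part of this contribution has modulus at most $U$. Its imaginary part has modulus less than $\pi/2$, and \emph{the same sign as $\Im r$}. In particular $W$ is bounded.

\paragraph{(i) The real part.} The function $f_\xi$ is holomorphic on the closed right half-plane and vanishes at infinity. Subtracting Cauchy's integrals at $s$ and $-s$ gives, for $s>0$,
$$f_\xi(s)=\frac i\pi\int_0^\infty\big[f_\xi(i\omega)-f_\xi(-i\omega)\big]\frac{\omega\,d\omega}{s^2+\omega^2}.$$
The bracket is the continuous logarithm of $P_\xi(i\omega)/P_\xi(-i\omega)$ that vanishes at $\omega=0$. By \eqref{eq:Pxi} its imaginary part is $2\Theta_\xi(\phi(\omega))$, where
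$$\Theta_\xi(\varphi)=\frac12\arg\frac{\xi\cos\varphi+i\sin\varphi}{\xi\cos\varphi-i\sin\varphi}$$
is taken continuous with $\Theta_\xi(0)=0$. Therefore
\begin{equation}\label{eq:ReW}
\Re W(\xi)+U=\frac2\pi\int_0^\infty\Theta_\xi(\phi(\omega))\,k(\omega)\,d\omega,\qquad k(\omega)=\frac\omega{s_0^2+\omega^2}-\frac\omega{1+\omega^2}.
\end{equation}
The kernel $k$ is positive and has integral $U$.

The argument of $\xi\cos\varphi\pm i\sin\varphi$ has derivative $\pm\Re\xi/|\xi\cos\varphi\pm i\sin\varphi|^2$, so $\Theta_\xi$ is increasing. It is odd and satisfies $\Theta_\xi(\varphi+\pi)=\Theta_\xi(\varphi)+\pi$. Thus $\Theta_\xi(\phi(\omega))\le\pi-\Theta_\xi(\theta)$.

Now $2\Theta_\xi(\theta)$ is the angle under which the segment $J=(-i\tan\theta,i\tan\theta)$ is seen from $\xi$. It equals $\pi h(\xi)$, where $h$ is the harmonic measure of $J$ in the right half-plane. We obtain
\begin{equation}\label{eq:real}
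\Re W(\xi)\le U\,(1-h(\xi)).
\end{equation}

\paragraph{(ii) The imaginary part.} If $\phi(\omega)<\pi/2$ for all $\omega>0$, then \eqref{eq:ReW} gives $W(1)\le0$ and we are done. So assume that $\phi(\omega_1)=\pi/2$ for some $\omega_1>0$.

Let $y>0$. The function $y\cos\phi(\omega)+\sin\phi(\omega)$ equals $y$ at $\omega=-\infty$ and at $\omega=0$, and it equals $-1$ at $\omega=-\omega_1$. By \eqref{eq:Pxi}, $P_{iy}$ has at least two roots with negative imaginary part. The same holds for $P_\xi$ when $\xi$ is near $iy$. At most $2m-2\le2d$ roots then contribute positively to $\Im W$, so
\begin{equation}\label{eq:imag}
\limsup_{\xi\to iy}\Im W(\xi)\le d\pi\qquad(y>0).
\end{equation}

\paragraph{(iii) Comparison.} Let $\Gamma$ map the right half-plane conformally onto $\mathcal R$, and be real and increasing on $(0,\infty)$. It extends continuously to the boundary. By rescaling its variable we arrange that it sends $J$ onto the left side. Since $h(1)=2\theta/\pi$, Property 10 gives $\Gamma(1)=G_d(U)$.

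Let $\Delta=W-\Gamma$, and let $\mathcal Q$ be the open first quadrant. As $\xi\in\mathcal Q$ tends to a boundary point of $\mathcal Q$, possibly $\infty$, no limit value of $\Delta$ lies in $\mathcal Q$:
\begin{itemize}
\item on the positive real axis, $\Delta$ is real;
\item at points of $J$, we have $\limsup\Re\Delta\le0$ by \eqref{eq:real}, since $h\to1$;
\item where $\Gamma$ lies on the closed upper side, $\limsup\Im\Delta\le0$ by \eqref{eq:imag};
\item where $\Gamma$ lies on the right side, $\limsup\Re\Delta\le0$, since $\Re W\le U$.
\end{itemize}
Suppose that $\Delta(1)>0$. As $\limsup_{\xi\downarrow0}\Delta(\xi)\le0$, there is $\xi_1\in(0,1)$ with $\Delta(\xi_1)>0$ and $\Delta'(\xi_1)>0$. Then $\Delta(\xi_1+i\epsilon)\in\mathcal Q$ for small $\epsilon>0$, so $\Delta(\mathcal Q)\cap\mathcal Q$ is nonempty and open. By the list above it is also closed in $\mathcal Q$, hence equal to $\mathcal Q$. This is impossible because $\Delta$ is bounded. Thus $W(1)\le\Gamma(1)=G_d(U)$.\eop

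\section{Proof, third part: constructing the schemes}\label{sec:three}

Given a target time $\tau>1$, put $s_0=1/\tau$, $\rho=(\tau-1)/(\tau+1)$ and $s=(z-\rho)/(z+\rho)$. In this section $H$ is written as a function of $s$. The points $z=1$ and $z=\infty$ become $s=s_0$ and $s=1$.

\stat{Lemma 11:} \emph{Let $H(s)$ be real rational of degree at most $d+1$, with $H(1)=0$. Assume that its only pole in the closed right half-plane is a simple pole at $s_0$. Assume also that $H(0)<-1/a$, that $H(\infty)>-1/b$, and that
$$\Im H(i\omega)<0,\qquad -1/H(i\omega)\notin\cK\qquad\text{for }0<\omega<\infty .$$
Then $\tau_d\le\tau$.}

\prf{Proof:} As $\omega$ increases through $\mathbb R$, the curve $H(i\omega)$ winds once counterclockwise around $-1/b$. By the argument principle, $1+bH$ has one zero fewer than it has poles in the right half-plane, so it has no zero there. The curve avoids the connected set $-1/\cK$. Hence the same holds for $1+\zeta H$, for every $\zeta\in\cK$. Proposition 7 gives $\nu\le\rho$.\eop

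\subsection{The upper bound of Theorem 3}

Take $\tau=1500\,\sigma^{-2}\tau_d^*$, $U=\ln\tau$ and $G=G_d(U)$. As $G_d$ is increasing,
\begin{equation}\label{eq:room}
\tau e^G\ge1500\,\sigma^{-2}\chi .
\end{equation}
For $k=1,\dots,d$ let $v_k=-(k-\frac12)U/d$. Let $E\subset[-U,0]$ be the union of the intervals of length $G/d$ centered at the $v_k$. Define
$$Z_0(s)=s\prod_{k=1}^d\frac{s+e^{v_k-G/2d}}{s+e^{v_k+G/2d}}=s\exp\Big(-\int_E\frac{e^v\,dv}{s+e^v}\Big).$$
The scheme is a positive multiple of
\begin{equation}\label{eq:design}
H(s)=\frac1{Z_1(s)}+\frac1{Z_1(1)}\,\frac{1+s_0-2s}{s-s_0},\qquad Z_1(s)=Z_0(s)+Z_0(s_0)\,\frac{s-2s_0}{s_0}.
\end{equation}
Since $Z_1(s_0)=0$ and $Z_1'(s_0)>0$, the function $H$ has degree at most $d+1$ and a simple pole at $s_0$. Clearly $H(1)=0$.

\paragraph{Properties of $Z_0$.} For $\omega>0$,
\begin{equation}\label{eq:lag}
\arg Z_0(i\omega)=\frac\pi2+\int_E\frac{dv}{2\cosh(v-\ln\omega)}\;\in\;\Big(\frac\pi2,\pi-\theta\Big).
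\end{equation}
To see the upper bound, extend $E$ with period $U/d$. The periodization $\sum_k1/\cosh(v+kU/d)$ is classically a rescaled Jacobi function $\operatorname{dn}$. It is even, and decreasing on $[0,U/2d]$. The integral over the extended set is therefore largest when $\ln\omega$ is the center of an interval. It then equals $\Lambda_d(U,G)=\pi/2-\theta$.

The integral formula for $Z_0$ also gives, for $s,\omega>0$,
\begin{equation}\label{eq:size}
1\le\frac{d\ln Z_0(s)}{d\ln s}\le2,\qquad\frac1{\sqrt2}\le\frac{|Z_0(i\omega)|}{Z_0(\omega)}\le\sqrt2,\qquad\frac{Z_0(1)}{Z_0(s_0)}\ge\frac{\tau e^G}4 .
\end{equation}
The first bound uses $\int_{\mathbb R}se^v(s+e^v)^{-2}dv=1$. For the second, the positive and negative parts of $\frac{e^v}{\omega+e^v}-\frac{e^{2v}}{\omega^2+e^{2v}}$ each have integral $\frac12\ln2$. For the third, $\int_E\frac{s_0\,dv}{s_0+e^v}$ and $\int_E\frac{e^v\,dv}{1+e^v}$ are each at most $\ln2$.

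\paragraph{Poles and signs.} For $\omega>0$, both terms of $Z_1(i\omega)$ lie in the open second quadrant. Moreover $Z_1(0)<0$, and $Z_1(s)/s$ has a positive limit at infinity. By the argument principle, $s_0$ is the only zero of $Z_1$ in the closed right half-plane.

The second term of $H(i\omega)$ has argument
\begin{equation}\label{eq:second}
-\frac\pi2-\arctan\frac{s_0}\omega-\arctan\frac{2\omega}{1+s_0}.
\end{equation}
This exceeds $-\pi$, because $2s_0/(1+s_0)<1$. So both terms of $H(i\omega)$ lie in the open third quadrant. In particular $|H|\ge1/|Z_1|$ and $|Z_1|\ge|Z_0|$ on the imaginary axis.

\paragraph{Three frequency ranges.} Let $\epsilon=\sqrt\sigma/3$. Then $\epsilon\le1/3$ and $3\epsilon\le\cos\theta\le\pi/2-\theta$.
\begin{itemize}
\item Let $s_0/\epsilon\le\omega\le\epsilon$. Both terms of $Z_1$ have argument in $(\pi/2,\pi-\theta)$, by \eqref{eq:lag} and $\arctan(2s_0/\omega)<2\epsilon$. With \eqref{eq:second}, both terms of $H$ have argument in $(-\pi+\theta,-\pi/2)$. Hence $|\arg(-1/H)|>\theta$.
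\item Let $0\le\omega\le s_0/\epsilon$. By \eqref{eq:size},
$$|1/H|\le|Z_1|\le Z_0(s_0)\,(\sqrt2\epsilon^{-2}+\epsilon^{-1}+2)<2\epsilon^{-2}Z_0(s_0).$$
\item Let $\epsilon\le\omega\le\infty$. By \eqref{eq:size} and $Z_1(1)\ge Z_0(1)$,
$$|H|\le(\sqrt2\epsilon^{-2}+\tfrac32\epsilon^{-1}+2)/Z_0(1)<\tfrac94\epsilon^{-2}/Z_0(1).$$
\end{itemize}
Multiply $H$ by $2Z_0(s_0)/(a\epsilon^2)$. Then $|1/H|<a$ at the low frequencies. At the high frequencies, \eqref{eq:room} and \eqref{eq:size} give
$$|1/H|>a\,\frac{2\epsilon^4}9\,\frac{\tau e^G}4=\frac{a\,\sigma^2\tau e^G}{1458}>b .$$
Every $\zeta\in\cK$ has $a\le|\zeta|\le b$ and $|\arg\zeta|\le\theta$. So Lemma 11 applies, and Theorem 3 is proved.\eop

\subsection{Proving Corollary 4}

Keeping only the term $k=0$ in \eqref{eq:Lambda} gives $G_d\le d\ln g$. By Property 10, $G_d(U)\le(1-2\theta/\pi)U$, with equality in the limit $d\to\infty$. Hence $\tau_d^*\ge\max(\chi/g^d,\chi^p)$, and $\tau_d^*\to\chi^p$ as $d\to\infty$. This proves the first two bounds.

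\prf{Proof of (a):} Only the upper bound remains, for $d\ge1$. Fix $1<q<\sqrt g$, and define $\epsilon>0$ by $\arctan q-\arctan(1/q)=\pi/2-\theta-3\epsilon$. With $\omega_k=\tau^{-k/(d+1)}$, take
$$H(s)=\frac{1-s}{s-s_0}\prod_{k=1}^d\frac{s+q\omega_k}{s+\omega_k/q},$$
and let $\tau\to\infty$.

The lag $-\arg H(i\omega)-\pi/2$ is an integral as in \eqref{eq:lag}. It extends over $(-\infty,\ln s_0]$, $[0,\infty)$ and the intervals $[\ln(\omega_k/q),\ln(q\omega_k)]$. For large $\tau$ these sets are disjoint, so the lag lies in $(0,\pi/2)$ and $\Im H(i\omega)<0$.

For $s_0/\epsilon\le\omega\le\epsilon$, the two half-lines contribute at most $2\epsilon$. The nearest interval contributes at most $\pi/2-\theta-3\epsilon$, and the others $o(1)$. Thus $|\arg(-1/H)|>\theta$ in this range. In the other two ranges we have, uniformly,
$$\Re(-H)=1+o(1)\quad(\omega\ge\epsilon),\qquad\Re(-1/H)=\frac{1+o(1)}{q^{2d}\tau}\quad(\omega\le s_0/\epsilon).$$
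Every $\zeta\in\cK$ has $\Re\zeta\ge a$ and $\Re(1/\zeta)\ge1/b$. So a positive multiple of $H$ satisfies Lemma 11 for some $\tau=(1+o(1))\chi/q^{2d}$. Let $q\uparrow\sqrt g$.\eop

\prf{Proof of (b):} Put $U=\ln\tau_d^*\in(\frac12\ln\chi,\ln\chi)$ and $G=\ln\chi-U$. By \eqref{eq:fourier},
$$U-p\ln\chi=\tfrac{2p}\pi\,U\,e_d(U,G).$$
By Theorem 3, $\tau_d=O(\kappa^p)$ is therefore equivalent to $e_d=O(1/U)$. This holds if $d\ge\pi^{-2}\ln\chi\ln\ln\chi$.

Conversely, suppose that $e_d=O(1/U)$. Then $G/U\to1-2\theta/\pi\in(0,1)$. Positivity and monotonicity of $e_d$ force $d/U\to\infty$. The first term of the series then dominates, so $e_d\sim2\sin(2\theta)e^{-\pi^2d/U}$. Hence $d\ge\pi^{-2}U(\ln U-O(1))$.\eop

\section{Proof, fourth part: beyond linear memory slots}\label{sec:four}

\subsection{The exact limiting rate}

\prf{Proof of Theorem 5(b):} Let $q$ be a polynomial of degree at most $T$ with $q(0)=1$. The function $q(\psi(w))w^{-T}$ is holomorphic for $|w|>1$, including infinity, and continuous up to the circle. Poisson's formula at $w_0$ gives a probability measure $\mu$ on $\partial\cK$, independent of $q$, such that $\int|q|^2d\mu\ge w_0^{-2T}$. Only finitely many moments of $\mu$ are involved. By Carath\'eodory's theorem we may assume that $\mu$ has finitely many atoms $\zeta_j=\lambda_jc(1+\delta\beta_j)$, with masses $\mu_j$, where $\lambda_j\in[\lm,\lp]$ and $|\beta_j|\le1$.

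On $\mathbb C^n$, viewed as a real Euclidean space, take $L=\operatorname{diag}(\lambda_j)$, $B=\operatorname{diag}(\zeta_j)$ and $x(0)=(\sqrt{\mu_j})_j$. Then $x_*=0$. Write $\|x\|_L^2=\langle x,Lx\rangle$, and let $V_t$ be the real span of $x(0),Bx(0),\dots,B^tx(0)$.

For $v\in V_t$ and $y\in(BV_t)^\perp$, the equation $\langle y,Bv\rangle=0$ yields
\begin{equation}\label{eq:angle}
|\langle y,Lv\rangle|\le\delta\,\|y\|_L\|v\|_L .
\end{equation}
The two subspaces thus meet only in $0$, and their dimensions are complementary. Decompose $x=v+y$ accordingly, and define the symmetric map $L(t)$ by
\begin{equation}\label{eq:split}
\langle x,L(t)x\rangle=(1-\delta)\big(\|v\|_L^2+\|y\|_L^2\big).
\end{equation}
By \eqref{eq:angle}, $\|x\|_L^2$ lies between $1-\delta$ and $1+\delta$ times $\|v\|_L^2+\|y\|_L^2$. Since $(1-\delta)/(1+\delta)=\sigma$, the sequence is admissible.

By construction $\langle y,L(t)v\rangle=0$, that is $L(t)V_t\subset BV_t\subset V_{t+1}$. By induction, all products obtained in $T$ steps lie in $BV_{T-1}$. The output is therefore $q(B)x(0)$ for some $q$ as above. Its squared norm is $\int|q|^2d\mu\ge w_0^{-2T}$.\eop

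\prf{Proof of Theorem 5(a):} Part (b) gives $\nu\ge1/w_0$ for every scheme. Conversely, let $1<R<w_0$. On $|w|\ge R$ the map $\psi$ stays at a positive distance from $\cK$, and its Laurent series converges uniformly. The coefficients are real by symmetry. Truncate the series far enough, and adjust its constant term. This gives a rational $\tilde\psi$ with $\tilde\psi(w_0)=0$ which avoids $\cK$ on $|w|\ge R$. By Proposition 7, the scheme $H(z)=-1/\tilde\psi(w_0z)$ has $\nu\le R/w_0$.\eop

\subsection{Arbitrary protocols}

To prove Theorem 5(c) we use the splitting \eqref{eq:split} again, now with graphs. The angle estimate is of the kind that Helson and Szeg\H o \cite{HS} use for the past and future of a stationary process.

\paragraph{The nominal graph.} Let $\eta=2\theta/\pi\in(0,1)$ and $R(z)=(1-z)^{-\eta}=\sum_{l\ge0}r_lz^l$. On the unit circle $R$ is integrable, has Fourier coefficients $r_l$, and satisfies $|\arg R|\le\theta$.

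Number the agents $0,\dots,n$. Put $y_j=x_j-x_{j-1}$ for $1\le j\le n$, and $y_j=0$ otherwise. With $\tilde y(z)=\sum_jy_jz^j$, define $L$ by
$$\langle x,Lx\rangle=\|y\|_R^2:=\frac1{2\pi}\int_{-\pi}^\pi|\tilde y(e^{i\varphi})|^2\,\Re R(e^{i\varphi})\,d\varphi=\sum_{j,k}\gamma_{|j-k|}\,y_jy_k .$$
Here $\gamma_0=1$, and $\gamma_l=r_l/2$ for $l\ge1$. From $r_l=r_{l-1}(l-1+\eta)/l$ we get $r_l\asymp l^{\eta-1}$ and
$$b_l:=\gamma_{l-1}-2\gamma_l+\gamma_{l+1}\ge\frac{(1-\eta)(2-\eta)}{2l(l+1)}\,r_{l-1}\qquad(l\ge1),$$
with equality for $l\ge2$. So $b_l\asymp l^{\eta-3}$, with constants depending on $\sigma$. Summing twice gives $\gamma_j=\sum_lb_l\max(l-j,0)$. Therefore
\begin{equation}\label{eq:intervals}
\|y\|_R^2=\sum_Ib_{|I|}\Big(\sum_{j\in I}y_j\Big)^2,
\end{equation}
where $I$ runs over the nonempty finite intervals of $\mathbb Z$.

Each inner sum is a difference of two entries of $x$. So $L$ is a graph Laplacian, in which link $\{j,k\}$ has weight at least $b_{|j-k|}$. Comparing with the complete graph, its nonzero eigenvalues are at least $(n+1)\min_{l\le n}b_l\asymp n^{\eta-2}$.

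For the largest eigenvalue, note that $\tilde y=(1-z)\sum_jx_jz^j-x_0+x_nz^{n+1}$. As $|1-z|^2\Re R\le4$ on the circle, $\|y\|_R\le4\|x\|$. The condition number of $L$ is thus $O(n^{2-\eta})=O(n^{1/p})$. After rescaling $L$, its nonzero spectrum fits in $[\lm,\lp]$ for some $n+1=3m$ with $m\ge c_\sigma\kappa^p$.

\paragraph{A bottleneck at any agent.} Fix $k$, and split $y=y'+y''$ into its entries with $j\le k$ and with $j>k$. The function $R\tilde y''$ has only frequencies above $k$, so $\int\overline{\tilde y'}R\tilde y''\,d\varphi=0$. Moreover $|\arg R|\le\theta$ implies
$$|\Re R-R\cos^2\theta|\le\sin\theta\;\Re R .$$
Subtracting $\cos^2\theta$ times the vanishing integral, and applying the Cauchy--Schwarz inequality, gives $|\langle y',y''\rangle_R|\le\delta\|y'\|_R\|y''\|_R$. As in \eqref{eq:split}, the form
$$\langle x,L^{(k)}x\rangle=(1-\delta)\big(\|y'\|_R^2+\|y''\|_R^2\big)$$
satisfies $\sigma L\preceq L^{(k)}\preceq L$. By \eqref{eq:intervals}, it is the Laplacian of a graph with no link between $\{0,\dots,k-1\}$ and $\{k+1,\dots,n\}$.

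\paragraph{Moving the bottleneck.} Take $L(t)=L^{(m+t)}$ for $t<m$, and $L(t)=L$ afterwards. By induction, after $t\le m$ steps only agents $0,\dots,m+t-1$ can depend on the initial values of agents $0,\dots,m-1$.

Give these first $m$ agents either all the value $1$ or all the value $-1$, and give the others the value $0$. The two averages are $\pm1/3$. Up to time $m$, the last $m$ agents behave identically in both cases. So in one case the error is at least $\sqrt m/3$, while the initial error is $\sqrt{2m/3}$. The ratio is $1/\sqrt6>1/3$. This proves Theorem 5(c).\eop

\section{Example}\label{sec:ex}

\paragraph{A grid with failing links.} Consider $N$ agents on a square grid with unit weights, so that $\kappa\asymp N$. At each step an adversary removes links. We only require that each removed link has a detour of three working links, and that these detours share no link. A fixed fraction of the links can thus be down at all times.

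The Cauchy--Schwarz inequality along the detours gives $L-L(t)\preceq3L(t)$. So $\sigma=1/4$, $g=9$ and $p=0.6288\ldots$ The memoryless convergence time is of order $N$. For large $N$, one, two and three slots improve the guarantee by factors approaching $9$, $81$ and $729$. With $O(\ln N\ln\ln N)$ slots, the scheme \eqref{eq:design} has convergence time $O(N^{0.629})$.

\paragraph{Complete failures also exclude $\sqrt\kappa$.} The graphs in Theorem 5(c) redistribute weight among links. We now show that removing links, without any reweighting, already forces an exponent above $1/2$.

Take agents $0,\dots,n$ with $n=2^S$, and let $1<q<2$. Link the two ends of each dyadic interval $I\subset[0,n]$ of length $2^s$. Give this link weight $(q/2)^s$ if $s\ge1$, and weight $q/(q-1)$ if $s=0$. Let $\Delta_I$ be the increment of $x$ over $I$. By induction on $s$, the links inside $I$ contribute at least $\frac q{q-1}(q/2)^s\Delta_I^2$ to $\langle x,Lx\rangle$.

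Choose $I_0=[k,k+1]$, and remove the links of its $S$ dyadic ancestors $I_1,\dots,I_S$. Only the link $\{k,k+1\}$ then leaves $\{0,\dots,k\}$. Let $J_s$ be the sibling of $I_s$, and put $\varrho=\sqrt{q/2}$. Set $y_0=\Delta_{I_0}+\Delta_{J_0}$, and $y_s=\varrho^s\Delta_{J_s}$ for $1\le s<S$.

The intervals $I_0,J_0,\dots,J_{S-1}$ are intact and share no link, so $\sum_sy_s^2\le2\frac{q-1}q\langle x,L(t)x\rangle$. By Young's inequality,
$$\langle x,(L-L(t))x\rangle=\sum_{s=1}^S\Big(\sum_{j<s}\varrho^{s-j}y_j\Big)^2\le\frac{q-1}{(1-\varrho)^2}\,\langle x,L(t)x\rangle .$$
Given $\sigma$, choose $q\in(1,2)$ so that this constant equals $1/\sigma-1$. Then $\sigma L\preceq L(t)\preceq L$.

Weighted degrees are bounded independently of $n$. Any two agents are joined by a path with at most two links of each length, which has resistance $O((2/q)^S)$. Hence $\kappa=O(n^{2-\log_2q})$. Increasing $k$ by one at each step shows, as above, that every protocol needs $\Omega(\kappa^{1/(2-\log_2q)})$ steps. This exponent exceeds $1/2$ for every $\sigma<1$, and it tends to $1$ as $\sigma\to0$. Only $\log_2n$ links are down at any time.

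\section{Conclusion}

For symmetric maps that vary within a constant factor of a nominal one, the convergence exponent is $p=\pi/(2\pi-2\theta)$. Linear node memory attains it, and no protocol improves it. Theorem 3 gives the entire trade-off between memory and speed. Robustness thus reverses the conclusion of \cite{Sar}: for large $\kappa$, the second and later slots each gain the same factor $g$ as the first.

Two questions remain. First, the exact optimum for finite $d$ and finite $\kappa$ is not known. Second, when links can only be on or off, we have placed the exponent between $1/(2-\log_2q)$ and $p$ but have not determined it. Agents that observe which links have failed might do better than $p$ in that case.

\end{document}
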